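# Learning Monotone DNF with Growing Overlap Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every monotone DNF formula with $m$ terms, any two of which share at most $b$ variables, can be learned from uniform random examples in time $\mathrm{poly}(n,m,1/\epsilon)\cdot 2^{O(b^2\log^4(2b))}$. This is polynomial for overlaps as large as $\sqrt{\log n}/(\log\log n)^2$. Nothing is assumed about the lengths of the terms or how often a variable occurs. Hence one of Sellie's three criteria for a *well behaved* formula suffices for learning, even after it is relaxed exponentially. If each term is the only satisfied term with inverse polynomial probability, the formula is learned exactly.

## 1 Introduction

Sellie [15] calls a monotone $c\log n$-DNF well behaved if it has three properties. The "small $z$" and "medium $z$" properties limit how many terms contain any given small set of variables. The "large $z$" property says that two terms share fewer than $\log\log\sqrt[3]{n}$ variables. She proves that random formulas have all three, and that the three together permit learning in polynomial time. We ask whether the large $z$ property is enough by itself, and how far its bound can be raised.

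**Theorem** (The large $z$ property suffices)**.** *Polynomial size monotone DNF whose terms pairwise share $O(\sqrt{\log n}/(\log\log n)^2)$ variables are learnable from uniform examples in time $\mathrm{poly}(n,1/\epsilon)$.*

Sellie recognizes subsets of terms by an inclusion/exclusion sum. Without her first two properties, examples satisfying several terms can swamp or cancel this sum. We deal with this in two ways.

First, we take the sum over $b+1$ variables of a term while holding some of its other variables at one. A switching argument shows that each variable held at one halves a bound on the interference, at no cost to the signal. Thus a short *seed* inside a typical term reveals the whole term.

Second, we find seeds without trying all short sets. For a typical set, cancellation occurs only when its signal is comparable to the product of the signals of its parts. Such a set can be assembled from those parts.

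### 1.1 Motivation and Past Work

Verbeurgt [18] learns DNF from uniform examples in quasi-polynomial time. For monotone DNF, Servedio [17] handles $2^{O(\sqrt{\log n})}$ terms in polynomial time at constant error, and Feldman [3] gives the general bound $\tilde O(n\,(m\log(m/\epsilon))^{O(\log(m/\epsilon))})$. Foroughmand-Araabi and Goliaei [5] recently proved that no statistical query algorithm learns all monotone DNF in polynomial time. Algorithms of that kind, including ours, therefore need some structural assumption.

Earlier assumptions include that each variable occurs a bounded number of times [7], that the formula is random [8, 15, 16], or that the distribution is randomly perturbed [10]. Feng, Yang, Yu and Zhang [4] learn width $k$ CNF with bounded clause intersections from random solutions. They also need a local lemma condition, and their time is of order $n^k$. We know of no earlier polynomial bound for arbitrary polynomial size monotone formulas whose overlap grows with $n$.

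**Theorem 1.** *Let $f$ be a monotone DNF with at most $m$ terms and overlap at most $b\ge1$. With probability $1-\delta$, Algorithm **Learn Overlapping DNF** returns a monotone DNF of error at most $\epsilon$, in time*
$$(nm/\epsilon)^{O(1)}\cdot 2^{O(b^2\log^4(2b))}\cdot\log(2/\delta).$$
*The implied constants are absolute.*

**Theorem 2.** *Suppose also that each term of $f$ is the only satisfied term with probability at least $\eta$. Given $\eta$, the terms of $f$ can be found exactly, with probability $1-\delta$, in time $(n/\eta)^{O(1)}2^{O(b^2\log^4(2b))}\log(2/\delta)$.*

Well behaved formulas have $\eta\ge 1/\mathrm{poly}(n)$ [15, Lemma 28], so Theorem 2 contains Sellie's learning theorem. The dependence on $\eta$ is necessary, since deleting a term changes only the examples that it alone satisfies.

Every formula of width $b$ has overlap at most $b$. Lowering the power $b^2$ would therefore improve the best bound we know for monotone DNF of width $b$ with $2^b$ terms, namely $2^{O(b^2)}\mathrm{poly}(n)$ [3, 17]. Monotonicity also matters: parities of $b$ variables are DNF of overlap at most $b$, and have statistical query complexity $n^{\Omega(b)}$ in our range of $b$ [2].

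We borrow several ideas. Reading a term off a seed is modeled on the last stage of [15], and sets are grown one variable at a time in [10, 15]. Lemma 6 is sunflower sparsification in the manner of [6, 14]. Lemma 7 is a pointwise relative of Mansour's Fourier bound [12]. Lemma 13 adapts Razborov's encoding [13], counting witnesses from a full assignment as Kelley does [11]. Lemma 21 uses the usual passage to a spread family [1].

### 1.2 Our Model

A formula is a list of terms over $n$ variables. It has *overlap* at most $b$ if any two entries of the list share at most $b$ variables. The learner knows $n,m,b,\epsilon,\delta$, and receives independent uniform examples labeled by $f$. The error of a hypothesis $h$ is $\Pr[h\ne f]$. The target is arbitrary subject to these bounds.

## 2 Notation and Definitions

Logarithms are base two. We identify an example with its set of true variables, so $x$ satisfies $t$ iff $t\subseteq x$. Let $g$ be a monotone DNF.

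- An example $x$ is *negative* if $g(x)=0$. Let $q=\Pr[g=0]$ and $q(T)=\Pr[g(x)=0,\ T\subseteq x]$.
- $N_j$ is the set of examples that can be made negative by deleting at most $j$ variables.
- The *weight* of a family $\mathcal G$ of terms is $\lambda(\mathcal G)=\sum_{t\in\mathcal G}2^{-|t|}$. Let $w(S)$ be the weight of the terms containing $S$.
- A hypothesis $h$ is a list of sets, read as a monotone DNF. It *covers* $t$ if one of its sets is contained in $t$.
- $u_h(t)$ is the probability that $h=0$ and $t$ is the only satisfied term of $g$. Let $U_h(S)=\sum_{t\supseteq S}u_h(t)$. We omit $h$ when it is the empty list.

Let $f_R$ be $f$ with the variables of $R$ *pinned* to one. Its terms are the sets $t\setminus R$. We write $p(R)=\Pr[f_R=0]$.

**Definition 3.** *For nonempty $S\subseteq z$ let $\partial_Sg(z)=\sum_{A\subseteq S}(-1)^{|A|}g(z\setminus A)$, and let $\partial_Sg(z)=0$ if $S\not\subseteq z$. For $Y$ disjoint from $S$, let*
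$$I_h(S;Y)=\mathbf E_z\big[\partial_Sg(z)\,\mathbf 1\{Y\subseteq z,\ h(z)=0\}\big],\qquad I_h(S)=I_h(S;\emptyset).$$

**Definition 4** ([15])**.** *An example $z\supseteq S$ is $S$-minimal if $g(z)=1$ and $g(z\setminus\{i\})=0$ for all $i\in S$. Let $\upsilon(S)$ be the probability of this event.*

In Sellie's notation, $I(S)=I_S/2^n$ and $\upsilon(S)=|\Upsilon_S|/2^n$.

**Observation 5.**

(a) *If $G$ is closed under taking subsets, and $V,Y$ are disjoint, then $\Pr[x\in G,\ V\cup Y\subseteq x]\le2^{-|Y|}\Pr[x\in G,\ V\subseteq x]$.*

(b) *If $\partial_Sg(z)\ne0$, then $z\setminus S$ is negative, and each variable of $S$ lies in a term satisfied by $z$.*

(c) *If $z$ satisfies only the term $t$, then $\partial_Sg(z)=\mathbf 1\{S\subseteq t\}$. So the examples satisfying at most one term contribute exactly $U_h(S)$ to $I_h(S)$.*

**Proof:** For (a), delete each subset of $Y$ from $x$. If either conclusion of (b) fails, the summands of $\partial_Sg(z)$ cancel in pairs. In (c), the sum is $\sum_{A\subseteq S\setminus t}(-1)^{|A|}$. □

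We now fix parameters, making no effort to optimize constants. Let $L=b+\log(nm/\epsilon)+C_0$ for a large absolute constant $C_0$. Let $k$ be the least power of two with $k\ge L^3$. Set
$$K=k^b,\qquad d=24\log K,\qquad \Lambda=k^d,\qquad D=8\log\Lambda,\qquad \ell=2D,$$
$$M_0=(4^\ell k^7)^\ell,\quad \theta=\frac{\epsilon}{8M_0},\quad \gamma=\frac{\theta}{2m\Lambda^7},\quad M_1=\frac{\Lambda^{27D}}{\gamma},\quad \xi=\frac{\gamma}{100M_1}.$$
Note that $\Lambda\ge2^d=K^{24}$ and $D=192\,b\log^2k$. Also $\log(2^\ell/\xi)=O(D^2+L)=o(k)$. For large $C_0$ we thus have $4\ell\le k$ and
$$m2^{-k}\le2^{-\ell}\xi/6.\tag{1}$$

**Lemma 6.** *The target agrees, except with probability $m2^{-k}$, with a monotone DNF having at most $m$ terms, overlap at most $b$, width at most $k$, and weight at most $K^6$.*

In Sections 3 and 4, $f$ denotes this reduced formula. We assume there that every estimate $\tilde a$ of a quantity $a$ satisfies
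$$|\tilde a-a|\le\xi\quad\text{and}\quad|\tilde a|\le2|a|.\tag{2}$$

Section 3 gives the algorithm and Section 4 proves it correct. Appendix 1 proves Lemmas 6, 7 and 8. Appendix 2 obtains (2) from examples of the original target and completes Theorems 1 and 2.

## 3 The Algorithm for Finding $f$ Using $I_h$

Function **Pass** grows seeds and tries to complete each one to a term. All its estimates refer to $g$, and each quantity is estimated once per call. The *score* of a nonempty set $S$ is
$$\mathrm{score}(S)=\max\ \prod_{a=1}^r\frac{\Lambda^{25}\,|\tilde I_h(S_a)|}{\tilde q},$$
where the maximum is over partitions of $S$ into $r\ge1$ nonempty parts $S_1,\dots,S_r$.

> **Function Pass**$(g,h)$
>
> 1. Let $\emptyset$ be a seed. For $j=1,\dots,D$, the seeds of size $j$ are the sets of score at least $\gamma$ obtained by adding a variable to a seed of size $j-1$.
> 2. For each seed $P$ with $|P|>b$:
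>    - Let $S$ be its first $b+1$ variables, and let $Y=P\setminus S$.
>    - Let $T=P\cup\{i\notin P:\ \tilde I_h(S;Y\cup\{i\})\ge\frac34\tilde I_h(S;Y)\}$.
>    - If $\tilde q(T)=0$, then delete variables from $T$ one at a time, for as long as some deletion keeps $\tilde q(T)=0$, and output $T$.

*Figure 1: Function **Pass***

> **Algorithm Learn Overlapping DNF**
>
> 1. Build a family of *nodes*, starting from $\emptyset$.
>    - A node $R$ is *closed* if $\tilde p(R)\le\theta$, and *open* otherwise.
>    - If $R$ is open and $|R|<\ell$, make $R\cup\{i\}$ a node whenever $\tilde I(\{i\})\ge4^{-\ell}\tilde p(R)$, where $I$ refers to $f_R$.
>    - Let $h$ be the list of closed nodes. If $\emptyset$ is closed, return $h$.
> 2. For each open node $R$ with $|R|\le b$:
>    - Let $h_1=$ **Pass**$(f_R,\text{empty list})$ and $h_2=$ **Pass**$(f_R,h_1)$.
>    - Add $R\cup T$ to $h$ for every $T$ in $h_1$ or $h_2$.
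> 3. Repeat $m$ times: add the output of **Pass**$(f,h)$ to $h$.
> 4. Return $h$.

*Figure 2: Algorithm **Learn Overlapping DNF***

By (2), open nodes have $p(R)\ge\theta/2$ and closed nodes have $p(R)\le2\theta$.

## 4 Recovering Terms from $I_h$

In Subsections 4.1–4.3, unless stated otherwise, $g=f_R$ for an open node with $|R|\le b$. Thus $g$ has weight at most $2^bK^6\le K^7$. Moreover $q/2\le\tilde q\le2q$ and $m\gamma\le\Lambda^{-7}q$.

### 4.1 Observations about $I_h$

The first two lemmas hold for every monotone DNF $g$ of width at most $k$.

**Lemma 7.** *For every $z$ and $j$, $\ \sum_{1\le|S|\le j}|\partial_Sg(z)|\le(2k)^j$.*

A variable $i$ is *sensitive* at a negative example $x$ if $g(x\cup\{i\})=1$. We call $x$ *wild* if at least $2k^3$ variables are sensitive at it.

**Lemma 8.** *The examples obtained by adding at most $k$ variables to a wild example have total probability at most $2^{-k^2/2}$. If $q\ge2^{-k}$ and $1\le j\le k$, then $\Pr[N_j]\le k^{4j}q$.*

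By Observation 5(b), only examples in $N_j$ contribute to $I_h(S)$ when $|S|=j$. So, under the hypotheses of Lemma 8,
$$\sum_{|S|=j}|I_h(S)|\le(2k)^jk^{4j}q\le k^{6j}q.\tag{3}$$

**Corollary 9.** *A pass has at most $M_1$ nonempty seeds, and hence at most $M_1$ outputs.*

**Proof:** There are at most $2^j$ sequences of part sizes summing to $j$. By (2) and (3), the scores of the seeds of size $j$ sum to at most $2^j(4\Lambda^{25})^jk^{6j}\le\Lambda^{26j}$. Each score is at least $\gamma$, and $j\le D$. □

**Observation 10.** *Let $h$ be the output of a pass. Then $q(T)\le\xi$ for all $T\in h$, and $u(t)\le u_h(t)+\gamma$ for every term $t$ not covered by $h$.*

**Proof:** The first claim follows from (2). For $i\in T$ we have $\tilde q(T\setminus\{i\})\neq0$, so $q(T\setminus\{i\})>0$. Hence $T$ does not properly contain a term.

If $t$ is not covered, each $T\in h$ therefore omits some $i\in t$. If $z\supseteq T$ satisfies only $t$, then $z\setminus\{i\}$ is negative and contains $T$. Such $z$ have probability at most $\xi$. Summing over $T$ gives $M_1\xi\le\gamma$. □

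### 4.2 From a Seed to a Term

Let $g^{-t}$ be $g$ with the term $t$ removed. For a seed $P=S\cup Y\subseteq t$, split as in Figure 1, define
$$\mathrm{noise}(t,P)=\mathbf E_z\big[|\partial_Sg^{-t}(z)|\,\mathbf 1\{Y\subseteq z,\ h(z)=0\}\big].$$

**Lemma 11.** *If $u_h(t)\ge\gamma$, and some seed $P\subseteq t$ with $|P|>b$ has $\mathrm{noise}(t,P)\le u_h(t)/20$, then the output of* **Pass**$(g,h)$ *covers $t$.*

**Proof:** Write $g=g^{-t}+\chi_t$, where $\chi_t$ indicates that $t$ is the only satisfied term. Since $S\subseteq t$, we have $\partial_S\chi_t=\chi_t$. Put $u=u_h(t)$. For $Y'=Y$ or $Y'=Y\cup\{i\}$, the estimate $\tilde I_h(S;Y')$ is within $u/20+\xi\le0.06u$ of
$$\Pr[\chi_t(z)=1,\ h(z)=0,\ Y'\subseteq z].$$
This probability equals $u$ when $Y'\subseteq t$. Otherwise it is at most $u/2$, by Observation 5(a) applied to $G=\{g^{-t}=0,\ h=0\}$.

So variables in $t$ give estimates of at least $0.94u$, and the others give at most $0.56u$. The threshold lies between $0.7u$ and $0.8u$. Hence $T=t$. Since $q(t)=0$, a subset of $t$ is output. □

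To bound the noise, we fix the variables outside $t$ and evaluate the other terms by a decision tree.

**Definition 12.** *Given $t$ and $x$, fix the variables outside $t$ as in $x$. Repeatedly take the first term other than $t$ that is not yet falsified, and query all its unqueried variables in $t$. Stop when that term is satisfied or no term remains. The pair $(t,x)$ is* deep *if some sequence of answers leads to more than $b$ queries. Let*
$$\mathrm{deep}(t)=\Pr[g(x)=0\text{ and }(t,x)\text{ is deep}].$$

**Lemma 13.** $\sum_t\mathrm{deep}(t)\le K^{12}q$.

**Proof:** We encode each deep pair $(t,x)$ with $x$ negative. Follow a path with more than $b$ queries. Let $t_1,t_2,\dots$ be the terms taken and $Y_1,Y_2,\dots$ the nonempty blocks queried. Stop at the first $r$ for which $Y=Y_1\cup\dots\cup Y_r$ has more than $b$ variables. As $Y_r\subseteq t\cap t_r$, we have $|Y|\le2b$. So $z=x\cup Y$ lies in $N_{2b}$.

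Let $z_a$ be $z$ with $Y_1,\dots,Y_{a-1}$ overwritten by the answers on the path. Then $z_a$ satisfies $t_a$, and satisfies no earlier term except possibly $t$. Thus $t_a$ is the first or second term satisfied by $z_a$.

For each variable of $Y$, block by block, record:

- its position in the term $t_a$ of its block;
- whether $t_a$ is the first or the second term satisfied by $z_a$;
- whether it ends the block;
- its answer on the path, and its value in $x$.

There are at most $2(16k)^{2b}\le K^4$ records. From $z=z_1$ and the record we recover $t_1,Y_1,z_2,t_2,Y_2,\dots$, and then $x$. We also recover $t$, because only one term contains the more than $b$ variables of $Y$.

The sum is therefore at most $K^4\Pr[N_{2b}]$, which is at most $K^{12}q$ by Lemma 8. □

**Corollary 14.** *Let $j>b$. Consider the terms with $u_h(t)\ge\gamma$ that contain a seed of size $j$ in* **Pass**$(g,h)$ *but are not covered by its output. For these terms, $\sum u_h(t)\le K^{13}2^{-j}q$.*

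**Proof:** Let $P=S\cup Y\subseteq t$ be such a seed, and suppose $\partial_Sg^{-t}(z)\ne0$. By Observation 5(b), $x=z\setminus S$ is negative for $g^{-t}$. It is then negative for $g$, since $S\subseteq t$.

A decision tree of depth $b$ computes a polynomial of degree at most $b$, and $\partial_S$ annihilates such polynomials. So $(t,x)$ is deep. Being deep depends only on $x\setminus t$. Applying Observation 5(a) for each value of $x\setminus t$ gives
$$\mathrm{noise}(t,P)\le2^{b+1}2^{-|Y|}\mathrm{deep}(t)=4^{b+1}2^{-j}\mathrm{deep}(t).$$
By Lemma 11, $u_h(t)$ is less than $20$ times this. Now sum using Lemma 13. □

### 4.3 Finding Seeds

**Definition 15.** *A variable $i$ is* heavy *if $w(\{i\})>\Lambda^{-8}$, and* light *otherwise. A term is* heavy *if it has at least $D$ heavy variables.*

The algorithm does not need to know which variables are heavy. The first pass of Step 2 handles most heavy terms.

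**Lemma 16.** *The heavy terms not covered by $h_1$ have $\sum u(t)\le3\Lambda^{-7}q$.*

**Proof:** There are at most $kK^7\Lambda^8\le\Lambda^9$ heavy variables. Call one *faint* if $I(\{i\})<\Lambda^{-16}q$. Monotonicity gives $I(\{i\})\ge U(\{i\})$, so the terms containing a faint variable contribute at most $\Lambda^{-7}q$. The terms with $u(t)<\gamma$ contribute at most $m\gamma\le\Lambda^{-7}q$.

In any other heavy term, each heavy variable has score at least $\Lambda^9/4\ge1$. Partitioning into singletons, every nonempty set of at most $D$ of these variables has score at least $1$. So the term contains a seed of size $D$. By Corollary 14, the uncovered terms of this kind contribute at most $K^{13}\Lambda^{-8}q\le\Lambda^{-7}q$. □

For the rest of this subsection let $h=h_1$. Let $\mathcal E$ be the set of examples $z$ such that $h(z)=0$, deleting at most $d$ light variables can make $z$ negative, and at least one of the following holds:

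(i) two terms satisfied by $z$ share a light variable;

(ii) $z$ satisfies a heavy term.

**Lemma 17.** $\Pr[\mathcal E]\le5\Lambda^{-3}q$.

**Proof:** The set $N_d$ is closed under taking subsets and has probability at most $\Lambda^4q$. Distinct terms have $|t\cup t'|\ge|t|+|t'|-b$. By Observation 5(a), case (i) has probability at most
$$\Lambda^4q\sum_t2^{b-|t|}\sum_{i\in t\text{ light}}w(\{i\})\le\Lambda^4q\cdot2^bK^7k\Lambda^{-8}\le\Lambda^{-3}q.$$

Now suppose (ii) holds and (i) fails. Every satisfied term contains one of the deleted light variables, and no two share one. So the satisfied terms are $t_1,\dots,t_r$ with $r\le d$, and each $t_a$ has a light variable $i_a$ lying in none of the others. Take $t_1$ heavy. It is not covered, since $h(z)=0$.

The example $x=z\setminus\{i_1,\dots,i_r\}$ is negative, and $x\cup\{i_a\}$ satisfies only $t_a$. We can specify $z$ by giving:

- the example $x\cup\{i_1\}$, which satisfies only an uncovered heavy term;
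- the variable $i_1$ of that term;
- a set of at most $d-1$ variables sensitive at $x$.

If $x$ is not wild, the last two items allow at most $k(2k^3)^{d-1}\le\Lambda^4$ choices. By Lemmas 8 and 16, this case has probability at most $3\Lambda^{-3}q+2^{-k^2/2}\le4\Lambda^{-3}q$. □

**Lemma 18.** *Consider the terms with $u_h(t)\ge\gamma$ that have at least $d$ light variables but contain no seed of size $d$ in* **Pass**$(g,h)$. *For these terms, $\sum u_h(t)\le21q/\Lambda$.*

**Proof:** In this proof $S$ ranges over nonempty sets of at most $d$ light variables. Put
$$V(S)=U_h(S)/q,\qquad e(S)=\mathbf E[|\partial_Sg|\mathbf 1_{\mathcal E}]/q.$$
We first show
$$\left|\frac{I_h(S)}q-V(S)\right|\le e(S)+\Lambda\max\prod_{a=1}^r\Lambda^8w(S_a).\tag{4}$$
Here the maximum is over partitions of $S$ into $r\ge2$ parts, and is zero if $|S|=1$.

By Observation 5(c), we need only bound the contribution of examples $z\notin\mathcal E$ that have $h(z)=0$ and $\partial_Sg(z)\ne0$, and whose satisfied terms $t_1,\dots,t_r$ number at least two. By Observation 5(b), $z\setminus S$ is negative, so (i) and (ii) both fail. Hence the sets $S_a=t_a\cap S$ partition $S$. Counting only light variables, we also get $|\bigcup_at_a|\ge\sum_a(|t_a|-D)$.

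The event that $z\setminus S$ is negative is closed under taking subsets and has probability at most $2^dq$. By Observation 5(a), the examples giving a fixed partition have probability at most $2^dq\prod_a2^Dw(S_a)$. There are at most $d^d$ partitions, and $|\partial_Sg|\le2^d$. Since $(4d)^d\le\Lambda$ and $2^D=\Lambda^8$, this proves (4).

Call $S$ *bad* if $e(S)>V(S)/4$ or $w(S)>\Lambda^3V(S)$. Lemmas 7 and 17 give $\sum_Se(S)\le5(2k)^d\Lambda^{-3}\le5/\Lambda$. Also $\sum_Sw(S)\le k^dK^7\le\Lambda^2$. So
$$\sum_{S\text{ bad}}V(S)\le20/\Lambda+1/\Lambda.$$
The terms containing a bad set thus have $\sum u_h(t)\le21q/\Lambda$.

Let $t$ contain no bad set, with $u_h(t)\ge\gamma$. We show by induction on $|S|$ that every $S\subseteq t$ is a seed and satisfies
$$\mathrm{score}(S)\ge\Lambda^{24}V(S).\tag{5}$$
Since $V(S)\ge\gamma$ and the proper subsets of $S$ are seeds, it suffices to prove (5).

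If $I_h(S)\ge qV(S)/2$, then $\tilde I_h(S)\ge qV(S)/4$, because $qV(S)\ge\gamma\ge100\xi$. The partition with one part then gives a score of at least $\Lambda^{25}V(S)/8$.

Otherwise (4) gives a partition with $r\ge2$ and $V(S)/4\le\Lambda\prod_a\Lambda^{11}V(S_a)$. By induction,
$$\mathrm{score}(S)\ge\prod_a\mathrm{score}(S_a)\ge\prod_a\Lambda^{24}V(S_a)\ge\frac{\Lambda^{13r-1}}4V(S)\ge\Lambda^{24}V(S).$$
Hence any $d$ light variables of $t$ form a seed. □

**Theorem 19.** *The terms of $g$ with at least $D+d$ variables that are covered by neither $h_1$ nor $h_2$ have $\sum u(t)<K^{-10}q$.*

**Proof:** The heavy ones contribute at most $3\Lambda^{-7}q$ by Lemma 16. The rest have at least $d$ light variables. For them, replacing $u$ by $u_h$ loses at most $m\gamma$, by Observation 10. We then split them into three groups.

- Those with $u_h(t)<\gamma$ contribute at most $m\gamma$.
- The others with no seed of size $d$ contribute at most $21q/\Lambda$, by Lemma 18.
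- The remainder contribute at most $K^{13}2^{-d}q=K^{-11}q$, by Corollary 14.

The total is at most $(K^{-11}+26/\Lambda)q<K^{-10}q$. □

### 4.4 Choosing the Pinned Variables

Theorem 19 measures a term by $u(t)$, which may be far smaller than $2^{-|t|}q$. We now show that suitable pins close this gap.

**Lemma 20.** *There are at most $M_0$ nodes. Every set $T$ with $|T|\le\ell$ contains either a closed node, or an open node $R$ with $p(T)\ge p(R)/2$.*

**Proof:** By (2), and (3) with $j=1$, a node creates at most $4^{\ell+1}k^6$ others. This gives the first claim.

For the second, take a maximal node $R\subseteq T$. Suppose it is open and $p(T)<p(R)/2$, so that $|R|<\ell$. With probability more than $p(R)/2$, an example is negative for $f_R$ and becomes positive when $T\setminus R$ is added. Add these variables one at a time. The first positive example $z$ has $\partial_{\{i\}}f_R(z)=1$ for some $i\in T\setminus R$. Each $z$ arises from at most $2^\ell$ examples. So some $i\in T\setminus R$ has
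$$I(\{i\})\ge2^{-\ell-1}p(R)/\ell\ge4\cdot4^{-\ell}p(R).$$
Then $R\cup\{i\}$ is a node, contrary to maximality. □

**Lemma 21.** *After Step 2, the terms of $f$ not covered by $h$ have weight at most $K^{-3}$.*

**Proof:** Let $\mathcal G$ be the family of these terms, and let $\mathcal G_R$ be those containing $R$. Every term has $p(t)=0$, so by Lemma 20 every member of $\mathcal G$ has more than $\ell$ variables.

Suppose $\lambda(\mathcal G)>K^{-3}$. Choose $R$ with $|R|\le2b$ to maximize $k^{6|R|}\lambda(\mathcal G_R)$. If $|R|>b$, at most one term contains $R$, and this value is at most $K^{12}2^{-\ell}<K^{-3}$. So $|R|\le b$ and $\lambda(\mathcal G_R)\ge K^{-9}$. For $Y$ disjoint from $R$ with $|Y|\le b$, maximality gives
$$\lambda(\mathcal G_{R\cup Y})\le k^{-6|Y|}\lambda(\mathcal G_R).\tag{6}$$
The set $R$ contains no closed node, since it lies in an uncovered term. By Lemma 20 it contains an open node $R_0$ with $p(R)\ge p(R_0)/2\ge2^{-k}$.

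Let $t\in\mathcal G_R$, and let $x$ be negative for $f_R$. If $x\cup t$ satisfies another term $t'$, then adding $(t\cap t')\setminus R$ to $x$ makes $f_R$ true. A minimal subset $Y$ that does so has $1\le|Y|\le b$, is disjoint from $x$, and makes $x\cup Y$ a $Y$-minimal example. With $u$ referring to $f$ and $\upsilon$ to $f_R$, we obtain
$$u(t)\ge2^{-|t|}\Big(p(R)-\sum_{Y\subseteq t\setminus R,\ 1\le|Y|\le b}\upsilon(Y)\Big).$$
A $Y$-minimal example lies in $N_1$, and each term it satisfies contains $Y$. So Lemma 8 gives $\sum_{|Y|=j}\upsilon(Y)\le k^{j+4}p(R)$. Summing over $t$ and using (6),
$$\sum_{t\in\mathcal G_R}u(t)\ge\lambda(\mathcal G_R)\,p(R)\Big(1-\sum_{j\ge1}k^{4-5j}\Big)\ge\frac{K^{-9}p(R_0)}4\ge K^{-10}p(R_0).$$

In $g=f_{R_0}$, the term $t\setminus R_0$ is the only satisfied term with probability $2^{|R_0|}u(t)\ge u(t)$. It has at least $\ell-b\ge D+d$ variables, and neither pass at $R_0$ covers it. This contradicts Theorem 19. □

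### 4.5 The Remaining Terms

The uncovered terms now have so little weight that they are rarely satisfied together.

**Lemma 22.** *If $\Pr[f=1,h=0]\ge\epsilon/2$ at the start of a pass in Step 3, then that pass covers a new term.*

**Proof:** Let $\pi(t)=\Pr[t\subseteq z,\ h(z)=0]$ and $\Pi=\sum_t\pi(t)\ge\epsilon/2$. When $h=0$, only uncovered terms can be satisfied. Observation 5(a) and Lemma 21 give
$$\pi(t)-u_h(t)\le\pi(t)\sum_{t'\ne t\text{ uncovered}}2^{-|t'\setminus t|}\le2^bK^{-3}\pi(t).$$
So $\sum_tu_h(t)\ge3\Pi/4$. Also, the set $\mathcal E'$ of examples with $h=0$ that satisfy at least two terms has probability at most $2^bK^{-3}\Pi$. Put $e'(S)=\mathbf E[|\partial_Sf|\mathbf 1_{\mathcal E'}]$. By Lemma 7,
$$\sum_{1\le|S|\le b+1}e'(S)\le(2k)^{b+1}2^bK^{-3}\Pi\le\Pi/80.$$
The terms containing a set $S$ of such a size with $e'(S)>U_h(S)/20$ thus have $\sum u_h(t)\le\Pi/4$. Some other term $t$ has $u_h(t)\ge\Pi/(2m)\ge\gamma$. It is uncovered, so $|t|>\ell$.

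For nonempty $S\subseteq t$ with $|S|\le b+1$, Observation 5(c) gives $I_h(S)\ge U_h(S)-e'(S)\ge0.95\gamma$. All these sets are therefore seeds.

Take one with $|S|=b+1$. No other term contains it, so $U_h(S)=u_h(t)$. At examples satisfying at most one term, $\partial_Sf^{-t}=0$ by Observation 5(c). On $\mathcal E'$ we have $\partial_Sf^{-t}=\partial_Sf-\chi_t=\partial_Sf$. Hence $\mathrm{noise}(t,S)=e'(S)\le u_h(t)/20$, and Lemma 11 applies. □

**Theorem 23.** *If all estimates satisfy (2), the algorithm returns $h$ with $\Pr[h\ne f]\le7\epsilon/8$.*

**Proof:** If $\emptyset$ is closed, the error is at most $2\theta$. Otherwise Lemma 22 shows that $\Pr[f=1,h=0]<\epsilon/2$ after the $m$ passes of Step 3.

The closed nodes contribute at most $2\theta M_0=\epsilon/4$ to $\Pr[f=0,h=1]$. By Corollary 9 and Observation 10, the other sets contribute at most $(2M_0+m)M_1\xi\le\epsilon/8$. □

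## 5 Future Work

The medium $z$ property suggests a wider class, in which each set of $b+1$ variables lies in at most $r$ terms. Two terms may then be nearly equal, and our argument for finding seeds no longer applies. We ask whether this class is learnable in time $\mathrm{poly}(n,m,1/\epsilon)\,2^{\tilde O((b+\log r)^2)}$. We also leave open whether the logarithmic factors in Theorem 1 can be removed.

## APPENDIX 1

### A Reducing the Weight

We use Janson's inequality [9, Theorem 2.14]. Let $(A_a)$ be nonempty sets and let $x$ be uniform. Put $\mu=\sum_a2^{-|A_a|}$ and $\Delta=\sum2^{-|A_a\cup A_{a'}|}$, where the second sum is over ordered pairs with $A_a\cap A_{a'}\ne\emptyset$, including $a=a'$. Then $x$ contains no $A_a$ with probability at most $\exp(-\mu^2/(2\Delta))$.

**Proof of Lemma 6:** Delete the terms with more than $k$ variables. Each deletion changes the function with probability at most $2^{-k}$.

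Suppose the weight exceeds $k^{3(b+1)}$. Let $\mu(R)=\sum_{t\supseteq R}2^{-|t\setminus R|}$, and choose $R$ with $|R|\le b+1$ to maximize $k^{3|R|}\mu(R)$. Sets of size $b+1$ have $\mu(R)\le1$, so they lose to $\emptyset$. Hence $|R|\le b$ and $\mu:=\mu(R)>k^3$.

Replace all terms containing $R$ by the single term $R$. This lowers the number of terms and keeps the overlap at most $b$. If $R$ was already a term, the function is unchanged.

Otherwise apply Janson's inequality to the sets $t\setminus R$ with $t\supseteq R$. Two distinct such terms meet in a set $R\cup Y$ of size at most $b$, with $Y$ disjoint from $R$. Maximality gives $\mu(R\cup Y)\le k^{-3|Y|}\mu$. Therefore
$$\Delta\le\mu+\mu^2\sum_{j\ge1}k^jk^{-3j}\le3\mu^2/k^2.$$
So the replacement changes the function with probability at most $e^{-k^2/6}\le2^{-k}$.

Repeat until the weight is at most $k^{3(b+1)}\le K^6$. There are at most $m$ deletions and replacements in all. □

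### B Two Counting Lemmas

**Proof of Lemma 7:** For $y\subseteq z$ put $\varphi(y)=1-g(z\setminus y)$. This is a monotone CNF whose clauses are the terms satisfied by $z$. Write $\varphi=\sum_Sc_S\prod_{i\in S}y_i$. Then $|c_S|=|\partial_Sg(z)|$ for $S\ne\emptyset$.

Let $\alpha=1/(2k)$ and $\|\varphi\|=\sum_S|c_S|\alpha^{|S|}$. It suffices to show that $\|\varphi\|\le1$ for every monotone CNF of width at most $k$.

This is clear for constants. Otherwise take a clause $y_1\vee\dots\vee y_r$. Then
$$\varphi=\sum_{a=1}^r(1-y_1)\cdots(1-y_{a-1})\,y_a\,\varphi_a,$$
where $\varphi_a$ is the restriction of $\varphi$ to $y_1=\dots=y_{a-1}=0$ and $y_a=1$. By induction on the number of variables,
$$\|\varphi\|\le\sum_{a=1}^r\alpha(1+\alpha)^{a-1}\le(1+\alpha)^k-1<1.\qquad\square$$

**Proof of Lemma 8:** Let $s(x)$ count the sensitive variables at a negative example $x$. If $Y$ is a set of $r\ge1$ of them, then $Y$ is a minimal set meeting every term satisfied by $z=x\cup Y$.

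For a given $z$ there are at most $k^r$ such sets of size $r$, since each is obtained by repeatedly choosing a variable from the first satisfied term not yet met. Hence
$$\mathbf E\Big[\mathbf 1\{g(x)=0\}\binom{s(x)}r\Big]\le k^r.$$
Take $r=k^2$. A wild $x$ has $\binom{s(x)}r\ge(2k)^r$, so wild examples have probability at most $2^{-k^2}$. There are at most $(n+1)^k\le2^{k^2/2}$ ways to add at most $k$ variables. This proves the first claim.

Given $z\in N_j$, take a smallest $Y$ for which $x=z\setminus Y$ is negative. Every variable of $Y$ is sensitive at $x$. Each $x$ that is not wild thus accounts for at most $(2k^3)^j$ examples $z$. So $\Pr[N_j]\le(2k^3)^jq+2^{-k^2/2}\le k^{4j}q$. □

## APPENDIX 2

### A Sampling and Running Time

**Proof of Theorem 1:** Substituting $x=z\setminus A$ in Definition 3 gives
$$I_h(S;Y)=\mathbf E_x\big[g(x)(-1)^{|S\setminus x|}\,\mathbf 1\{Y\subseteq x,\ h(x\cup S)=0\}\big].$$
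So each quantity estimated for $g=f_R$ has the form $2^{|R|}\,\mathbf E[\mathbf 1\{R\subseteq x\}\,\psi(x,f(x))]$, where $|R|\le\ell$ and $\psi$ is known. The function $\psi$ is bounded by one, and changing the label changes it by at most one. By Lemma 6 and (1), using labels from the original target shifts the quantity by at most $\xi/6$.

Let $Q$ bound the number of estimates. By Hoeffding's inequality, $O(4^\ell\xi^{-2}\log(2Q/\delta))$ fresh examples per estimate make every sampling error at most $\xi/6$, with probability $1-\delta$. The raw estimates are then within $\xi/3$ of the true values. Replace by zero each one of absolute value at most $2\xi/3$. The results satisfy (2).

By Theorem 23, the error against the original target is at most $7\epsilon/8+m2^{-k}\le\epsilon$.

There are at most $M_0$ nodes and $2M_0+m$ passes, each with at most $M_1$ nonempty seeds. We halt if one of these bounds is exceeded. A score needs at most $2^D$ estimates and $D^D$ partitions. The total time is therefore $2^{O(D^2+L)}\log(2/\delta)$, where $D^2=O(b^2\log^4L)$.

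If $b\ge L^{1/4}$, then $D^2=O(b^2\log^4(2b))$. Otherwise $D^2=O(\sqrt L\log^4L)=O(L)$. Either case gives the stated bound. □

### B Finding the Terms Exactly

**Proof of Theorem 2:** The events that a given term is the only satisfied term are disjoint, so there are at most $1/\eta$ terms. Apply Theorem 1 with $m=\lfloor1/\eta\rfloor$, $\epsilon=\eta/(8(n+1))$ and confidence parameter $\delta/2$, obtaining $h$.

For the target, $\upsilon(S)\ge\eta$ if $S$ lies in a term, and $\upsilon(S)=0$ otherwise. Whether $z$ is $S$-minimal depends only on the labels of $z$ and of $|S|$ of its neighbors. So $\upsilon(S)$ changes by at most $(n+1)\epsilon=\eta/8$ when $f$ is replaced by $h$. We can evaluate $h$ anywhere, so by sampling we can decide whether any given $S$ lies in a term.

Each term has $2^{-|t|}\ge\eta$, so at most $\eta^{-2}$ sets lie in terms. We list them by adding one variable at a time. This takes $O(n\eta^{-2})$ tests, which we make with total failure probability at most $\delta/2$. No term contains another, because each is sometimes the only satisfied term. The maximal sets on the list are therefore exactly the terms of $f$. □
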